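# High-dimensional Filtering of Mixing Lattice Models at Almost Linear Cost using Nested Forward Filtering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nested sequential Monte Carlo exploits the local structure of a spatio-temporal model. Its variance can nevertheless grow exponentially with the number of sites $n$, and accuracy $\varepsilon$ costs order $\varepsilon^{-2}$. We remove both limitations for models on $\mathbb Z^d$ with finite-range interactions bounded above and below, provided strong spatial mixing holds on average over independent observations. The local state space is finite, or is a compact interval with analytic interactions. With probability $1-\varepsilon$ over the data, a deterministic algorithm computes a single-site filtering density to relative error $\varepsilon$ in
$$\exp\big(L^{d/(d+1)}(\log L)^{O(1)}\big)=\varepsilon^{-o(1)},\qquad L=\log(1/\varepsilon),$$
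operations, uniformly in $n$ and in time. It computes the likelihood of $T$ time steps online at total cost $(nT)^{1+o(1)}\varepsilon^{-o(1)}$. Under the exponential time hypothesis, the exponent $d/(d+1)$ is optimal for every $d$.

*Keywords:* particle filtering, Markov random fields, normalizing constants, spatial mixing, proper weighting

## 1 Introduction

Naesseth, Lindsten and Schön (2016) ask how local dependencies can make filtering feasible in high dimensions. Their starting point is that, on a chain with finitely many states, forward filtering over the *components* of the state evaluates the locally optimal proposal exactly. Nested sequential Monte Carlo (NSMC) imitates this computation with an inner particle system, while an outer particle system handles time. As they point out, the variance of the outer system in general remains exponential in the dimension.

Spatial mixing is the usual remedy. It reduces a filtering probability, up to error $\varepsilon$, to a computation in a space-time window of radius $O(L)$, where $L=\log(1/\varepsilon)$. Exact forward filtering in this window costs $\exp(O(L^d))$, and sampling costs $\varepsilon^{-2}=\exp(2L)$. The dependence on accuracy matters most for the likelihood, in which the errors of all $nT$ sites accumulate. The standard Monte Carlo estimate therefore takes time $(nT)^2$, even when perfect samples are available in linear time.

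We show that the right exponent of $L$ is $d/(d+1)$. The models have bounded finite-range interactions, have finite or analytic local states, and are mixing in the mean. Section 2 states these conditions precisely.

| Method | One filtering probability | Likelihood |
|---|---|---|
| Exact filtering in a window | $\exp(O(L^d))$ | $\exp(O(\log^d(nT/\varepsilon)))$ |
| Monte Carlo with perfect samples | $\varepsilon^{-2}$ | $(nT)^2\varepsilon^{-2}$ |
| Theorems 1 and 2 | $\exp(L^{d/(d+1)+o(1)})$ | $(nT)^{1+o(1)}\varepsilon^{-o(1)}$ |

The error thus decays faster than every power of the computational effort. Theorem 3 shows that no algorithm has a smaller exponent than $d/(d+1)$, unless the exponential time hypothesis fails. For finite state spaces the mixing condition allows arbitrarily strong interactions if the observations are accurate enough.

The method keeps the nested architecture, but both layers are deterministic. We first express the window computation as a sum over configurations in which only about $L$ of the $L^{d+1}$ sites are occupied. Every such configuration almost avoids one of a small number of walls. An outer layer enumerates the few occupied sites on that wall, and an inner layer runs forward filtering through the cells it encloses.

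The results are asymptotic, and the constants are large. They do not cover unbounded state spaces or hard constraints between sites.

### Related work

Rebeschini and van Handel (2015) proved dimension-free error bounds for the block particle filter under weak interactions. Its cost is exponential in the volume of a block. Ning (2026) develops a twisted version. The space-time particle filter of Beskos et al. (2017), like NSMC, sweeps through the components of the state. All of these methods carry Monte Carlo error.

The closest results concern approximate counting. When strong spatial mixing holds uniformly, perfect sampling on a lattice takes linear time (Feng et al., 2022; Anand and Jerrum, 2022). For the normalizing constant of $m$ sites, Anand et al. (2025) obtain time $\tilde O(m^{2-c}\varepsilon^{-2})$ on $\mathbb Z^2$, and $\tilde O(m^2\varepsilon^{-2}2^{-c(\log m)^{1/D}})$ on $\mathbb Z^D$. Chen et al. (2026) give further subquadratic algorithms. The deterministic methods of Weitz (2006), Barvinok (2016) and Patel and Regts (2017) run in polynomial time, with a degree that depends on the interaction strength. We know of no earlier algorithm that is almost linear in $m$, or subpolynomial in $1/\varepsilon$, throughout the mixing regime. Mixing in expectation was used to analyse samplers by El Alaoui et al. (2023).

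Several ingredients have precedents. Our proposal is an approximation of the type of Vecchia (1988). Treating a mixing field as a small perturbation at a coarser scale goes back to Olivieri and Picco (1990). Choosing the least occupied of several walls is the shifting technique of Baker (1994). Zbarsky (2019) used sparse cuts to count self-avoiding walks in subexponential time, and Nederlof (2020) used them to count planar patterns. The lower bound adapts the grid embeddings of Marx and Sidiropoulos (2014) and combines them with polynomial interpolation.

## 2 Sequential probabilistic models

### 2.1 Markov random fields and state space models

Let $V\subset\mathbb Z^d$ have $n$ sites, where $d\ge1$. Put $D=d+1$ and $\Lambda_t=\{1,\dots,t\}\times V\subset\mathbb Z^D$. Distances are in the maximum norm, and $B(v,R)$ is the ball of radius $R$ in $\Lambda_t$. The targets are $\pi_t=\gamma_t/Z_t$, where $Z_t$ is the total mass of
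$$\gamma_t(dx)=\prod_{e\subset\Lambda_t}\psi_e(x_e)\prod_{v\in\Lambda_t}\phi_v(dx_v).\tag{1}$$
The observation potential $\phi_v$ is normalized to a probability measure on the local state space $\mathcal X$. The interactions $\psi_e$ are indexed by sets $e$ of diameter at most $r$ and take values in $[e^{-\beta},e^{\beta}]$. We treat two cases.

- **Finite case.** The set $\mathcal X$ has $S$ elements, one of which is called $0$.
- **Analytic case.** Here $\mathcal X=[-1,1]$. In each variable separately, $\psi_e$ extends analytically, with modulus at most $e^\beta$, to the Bernstein ellipse with a fixed parameter $\varrho>1$. The $q$-point Gauss quadrature rule of $\phi_v$ is available at cost polynomial in $q$.

Nearest-neighbour pair interactions give the sequential Markov random field of Naesseth et al. (2016). A state space model with transition density $\prod_i f_i(x_{t,i}\mid x_{t-1})$, each $f_i$ being local, also has the form (1). Then $Z_t$ is the likelihood, up to the known normalizers of the $\phi_v$.

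For $A\subset\Lambda_t$ and $v\notin A$, define
$$Z_A(x)=\int\prod_{e\subset\Lambda_t}\psi_e(x_e)\prod_{w\notin A}\phi_w(dx_w),\qquad p_{v|A}(x)=\frac{Z_{A\cup\{v\}}(x)}{Z_A(x)}.$$
Thus $p_{v|A}$ is the conditional density of $x_v$ given $x_A$ with respect to $\phi_v$, and it is defined for every $x$. For $v=(t,i)$, the filtering density at site $i$ is $p_{v|\emptyset}$.

If $A\subset A'$ and $v\notin A'$, then $p_{v|A}$ is an average of $p_{v|A'}$ over $x_{A'\setminus A}$. In particular $\kappa^{-1}\le p_{v|A}\le\kappa$, where $\kappa=e^{2\beta m_0}$ and $m_0$ bounds the number of interactions containing a site.

### 2.2 Mixing in the mean

Observations are typically independent given the true hidden path. We fix that path, which need not have been drawn from the model, and regard the $\phi_v$ as random.

For $u\ne v$, let $I_t(u,v)$ be the largest total variation distance between $\pi_t(x_v\in\cdot\mid x_A)$ and $\pi_t(x_v\in\cdot\mid x'_A)$. The supremum is over sets $A$ containing $u$ but not $v$, and over $x,x'$ that differ only at $u$.

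**Assumption 1 (Strong spatial mixing in the mean).** The $\psi_e$ are deterministic and the $\phi_v$ are independent. There are $C_0,\alpha>0$ such that
$$\mathbb E\,I_t(u,v)\le C_0e^{-\alpha|u-v|}\quad\text{for all }t,u,v.$$

For deterministic $\phi_v$ this is ordinary strong spatial mixing. Section 4 gives examples.

Below, $C$ and all implied constants depend only on $d,r,\beta,C_0,\alpha$ and on $S$ or $\varrho$. An operation is an arithmetic operation, a comparison, or an evaluation of a potential.

## 3 Nested Forward Filtering Methods

Fix an integer $k\ge k_0$, where $k_0$ is a sufficiently large constant. The accuracy will be of order $e^{-k}$. Set
$$\ell=\lceil5k/\alpha\rceil,\quad N=(2\ell+1)^D,\quad R=\lceil(4D+2)\alpha^{-1}\log k\rceil,\quad\Gamma=(4R+1)^D.$$
We take $k_0$ large enough that $R\ge r$.

### 3.1 Reduction to a Window

A *window* is a set $W\subset\Lambda_t$ with $|W|\le N$, together with fixed values at all other sites. Its integral is
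$$\mathcal Z(W)=\int\prod_{e\cap W\ne\emptyset}\psi_e(x_e)\prod_{w\in W}\phi_w(dx_w).$$
To approximate $p_{v|A}(x)$, set all sites outside $B(v,\ell)$ to $0$, take $W=B(v,\ell)\setminus A$, and use
$$p^\ell_{v|A}(x)=\frac{\mathcal Z(W\setminus\{v\})}{\mathcal Z(W)}\prod_{e:\,e\cap W=\{v\}}\psi_e(x_e).\tag{2}$$

In the analytic case we replace each $\phi_w$, $w\in W$, by its Gauss rule $\tilde\phi_w$ with $q=O(k)$ nodes, as specified in Lemma 2. In the finite case we put $\tilde\phi_w=\phi_w$ and $q=S$. Write $\tilde{\mathcal Z}(W)$ for the discretized integral.

### 3.2 Constructing the Proposal and its Corrections

Colour each site by its coordinates modulo $R+1$. Order $W$ by colour, and lexicographically within each colour. Let $A(v)$ be the set of sites of $W$ that precede $v$.

Let $g_v(x)$ be the conditional density of $x_v$ in the discretized window, given the values of $x$ on $A(v)\cap B(v,R)$ and the value $0$ on $W\setminus B(v,R)$. It is a ratio of sums over sites in $B(v,R)$. The proposal is
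$$\nu(dx)=\prod_{v\in W}g_v(x)\,\tilde\phi_v(dx_v).$$
This is a directed graphical model. The parents of a site lie within distance $R$ and have strictly earlier colours. Hence all its ancestors lie within distance $R(R+1)^D$.

The logarithm of the importance weight is
$$H(x)=\sum_{e\cap W\ne\emptyset}\log\psi_e(x_e)-\sum_{v\in W}\log g_v(x).$$
Let $x^{u}$ be obtained from $x$ by setting the sites of $W$ after $u$ to $0$. Let $x^{u-}$ be obtained by also setting site $u$ to $0$. Define the *corrections*
$$\Phi_u(x)=\exp\{H(x^{u})-H(x^{u-})\}-1.$$
Telescoping gives the exact identity
$$\tilde{\mathcal Z}(W)=e^{H(0)}\,\nu\Big(\prod_{u\in W}(1+\Phi_u)\Big).\tag{3}$$
Only the $\psi_e$ with $u\in e$ and the $g_v$ with $|v-u|\le R$ survive in $\Phi_u$. Thus $\Phi_u$ involves only the variables of $W$, and the measures $\phi_w$, that lie in $B(u,2R)$.

Most corrections are small. Let
$$\mathcal B=\{u\in W:\ \max|\Phi_u|>1/(2N)\},$$
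where the maximum is over the nodes. We keep these corrections exactly and expand the others to order $k$:
$$\hat{\mathcal Z}(W)=e^{H(0)}\sum_{\substack{Q\subset W\setminus\mathcal B\\|Q|\le k}}\nu\Big(\prod_{u\in\mathcal B}(1+\Phi_u)\prod_{u\in Q}\Phi_u\Big).\tag{4}$$
There can be $\exp(\Theta(k\log k))$ terms, so summing them one by one is too slow. However, each term involves few sites, because all sites outside its ancestry integrate to one under $\nu$.

### 3.3 Nested Forward Filtering

Consider labelings $\omega$ of $W$ with at most $q'\ge2$ labels per site. One label is *blank*, and some of the others are *marked*. Let $F_u(\omega)$ depend only on the labels in $B(u,\rho)$, for an integer $\rho\ge1$. For $K\ge k$, we want to compute
$$\sum_\omega\ \prod_{u\in W}F_u(\omega),\tag{5}$$
where $\omega$ ranges over labelings with at most $K$ non-blank sites and at most $k$ marked sites.

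Put $\lambda=\lceil K^{1/D}\rceil$. For $0\le j<\lambda$, define the *wall*
$$W_j=\{v\in W:\ \lfloor v_i/(2\rho)\rfloor\equiv j\pmod\lambda\ \text{ for some coordinate }i\}.$$
Removing $W_j$ divides $W$ into *cells*, each contained in a box of side $2\rho(\lambda-1)$.

The *profile* of $\omega$ lists the numbers $n_0,\dots,n_{\lambda-1}$ of non-blank sites on the walls, the total number of non-blank sites, and the total number of marked sites.

**Algorithm 1 (Nested forward filtering).** For each profile whose totals are at most $K$ and $k$, respectively, and which satisfies $\max_jn_j\le K$ and $\sum_jn_j\le DK$:

1. Choose the first $j$ that minimizes $n_j$.
2. *Outer layer.* Enumerate the labelings of $W_j$ with exactly $n_j$ non-blank sites.
3. *Inner layer.* For each of them, sum $\prod_uF_u$ over all completions with the given profile. Do this by forward filtering through $W\setminus W_j$, one cell after another and lexicographically within each cell, carrying the running profile as part of the state.

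Return the sum of the results.

**Proposition 1 (Sparse sums).** *Algorithm 1 evaluates (5) exactly, using $(q'NK)^{O(\rho^DK^{1-1/D})}$ operations and evaluations of the $F_u$.*

The proof is in Section A.2. Section A.3 writes (4) in the form (5), with $\rho$ and $K/k$ polylogarithmic in $k$.

**Algorithm 2 (Conditional density).** For each of the two windows in (2):

1. Tabulate the $g_v$ and $\Phi_u$, and find $\mathcal B$.
2. If $|\mathcal B|>\Gamma k$, stop and return $\hat p_{v|A}(x)=1$.
3. Evaluate (4) by Algorithm 1.

Return $\hat p_{v|A}(x)$, the value of (2) with $\hat{\mathcal Z}$ in place of $\mathcal Z$.

### 3.4 Theoretical Justification

Throughout, $0<\varepsilon\le1/100$. We write
$$\mathcal C(\varepsilon)=\exp\big(C\,L^{d/(d+1)}(\log L)^C\big),\qquad L=\log(1/\varepsilon).$$

**Theorem 1 (Subpolynomial cost).** *Consider the finite or analytic case under Assumption 1, and take $k=\max\{k_0,\lceil\log(5/\varepsilon)\rceil\}$. Algorithm 2 returns a positive number after at most $\mathcal C(\varepsilon)$ operations, and reads only potentials within distance $CL$ of $v$. For each $t$ and $v\in\Lambda_t$, with probability at least $1-\varepsilon$ over the observations,*
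$$\big|\log\hat p_{v|A}(x)-\log p_{v|A}(x)\big|\le\varepsilon\quad\text{for all }A\not\ni v\text{ and all }x.$$
*If the $\phi_v$ are deterministic, this bound always holds.*

The proof is in Section A.3. Neither $n$ nor $t$ enters the bounds. The chain rule extends the result to the filtering density of any fixed number of sites.

**Theorem 2 (Likelihood and proper weighting).** *Under the same assumptions, fix $T$ and put $\varepsilon'=\varepsilon/(2nT^2)$. There is an event of probability at least $1-\varepsilon$ over the observations for which the following statements hold.*

*(a) A deterministic online algorithm, using $n\,\mathcal C(\varepsilon')=n(nT/\varepsilon)^{o(1)}$ operations per time step, returns estimates $\hat Z_t$. On the event, $|\log\hat Z_t-\log Z_t|\le\varepsilon$ for all $t\le T$.*

*(b) In the finite case, for $t\le T$, one can generate a path $X$ and a weight $\tau>0$ at cost $nt\,\mathcal C(\varepsilon')$. For every realization of the data they are properly weighted, meaning that $\mathbb E[h(X)\tau\mid\phi]=\gamma_t(h)$ for all $h$. On the event, every possible output satisfies $|\log\tau-\log Z_t|\le\varepsilon$.*

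The proof is in Section A.4. Part (b) meets the requirement that NSMC places on an inner sampler. It does so for the whole path, with a weight that is nearly constant, so no outer resampling is needed.

### 3.5 Cost versus Accuracy

The exponential time hypothesis (ETH) asserts that, for some $c>0$, satisfiability of 3-CNF formulas with $M$ clauses cannot be decided in time $O(2^{cM})$. This formulation is equivalent to the usual one by Impagliazzo et al. (2001).

**Theorem 3 (Optimality of the exponent).** *Fix $d\ge1$ and $\beta>0$. Consider models (1) with $S=2^{2d+1}$, nearest-neighbour pair interactions in $[1,e^\beta]$, and deterministic rational potentials. Under ETH, neither of the following tasks can be performed in time*
$$\mathrm{poly}(\text{input length})\cdot\exp\big(o(L^{d/(d+1)})\big):$$

1. *computing $Z_T$ within a factor $e^{\pm\varepsilon}$;*
2. *computing a single-site filtering probability within $\pm\varepsilon$.*

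The proof is in Section A.5. For small $\beta$ all these models satisfy Assumption 1 with common constants, by Proposition 2. The theorem concerns the dependence on $\varepsilon$. It does not rule out a strictly linear cost for the likelihood at fixed accuracy.

**Remark 1.** For finite $\mathcal X$ and rational potentials, Theorem 1 also bounds bit operations, up to a polynomial in the bit length of the potentials. Each $F_u$ is a table with $\exp((\log k)^{O(1)})$ entries. After clearing denominators table by table, Algorithm 1 only adds products of at most $N$ integers. Theorems 1 and 3 are therefore comparable.

## 4 Examples

Let $\Delta$ bound the number of other sites that share an interaction with a given site. Let $\theta_w$ be the largest total variation distance between two conditional laws of $x_w$ given all other sites, maximized over $t$. It is a function of $\phi_w$ alone.

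**Proposition 2.** *If the $\phi_w$ are independent and $\sup_w\mathbb E\theta_w<1/\Delta$, then Assumption 1 holds.*

This is the disagreement percolation bound of van den Berg and Maes (1994), averaged over the data. We recall the argument in Section A.6.

### 4.1 Weak Interactions

We always have $\theta_w\le1-\kappa^{-1}$. If $\beta$ is small, Theorems 1 and 2 therefore apply to every data set, with the accuracy bounds holding surely.

### 4.2 Strong Interactions and Accurate Observations

Let $\mathcal X\subset\mathbb R$ be finite, and observe $y_v=x_v+\sigma\xi_v$ with independent standard Gaussian $\xi_v$. Every conditional law gives mass at most $\kappa(1-\phi_w(\{a\}))$ to the complement of a state $a$. Hence
$$\theta_w\le\kappa\big(1-\max_a\phi_w(\{a\})\big).$$
The expectation of the right side tends to zero as $\sigma\to0$, uniformly in the true state. For every $\beta$, Assumption 1 thus holds below a noise level that is independent of $n$ and $T$. The hidden dynamics need not be mixing.

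### 4.3 Ising Model

Take the nearest-neighbour ferromagnetic Ising model on $\Lambda_t$, with arbitrary observation potentials. Ding et al. (2023, Theorem 1.1) show that the effect of fixing a set of spins to $+1$ rather than $-1$ is largest in zero external field. Since conditioning acts as an external field, $I_t(u,v)$ is at most the zero-field two-point function. That function decays exponentially above the critical temperature of $\mathbb Z^{d+1}$ (Aizenman et al., 1987). Theorems 1 and 2 therefore hold for every data set throughout this range of temperatures.

## A Supplementary Material

### A.1 Approximation Lemmas

Fix $t$. Let $J(u,v)$ be the supremum of $|\log p_{v|A}(x)-\log p_{v|A}(x')|$ over the same $A,x,x'$ as in the definition of $I_t(u,v)$. Put
$$\delta_s(v)=\sum_{|u-v|>s}J(u,v).$$

**Lemma 1 (Localization).** *We have $\mathbb EJ(u,v)\le Ce^{-\alpha|u-v|}$ and $\mathbb E\delta_s(v)\le Ce^{-\alpha s/2}$. If $(A,x)$ and $(A',x')$ coincide on $B(v,s)$ and $v\notin A$, then*
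$$|\log p_{v|A}(x)-\log p_{v|A'}(x')|\le\delta_s(v).\tag{6}$$

*Proof.* Always $J\le2\log\kappa$, so suppose that $|u-v|>r$. Let $\mathcal N=B(v,r)\setminus\{v\}$. For fixed $x_v$, the number $p_{v|A}(x)$ is the conditional expectation, given $x_A$, of a function of $x_{\mathcal N}$ with values in $[\kappa^{-1},\kappa]$.

Couple the two conditional laws of $x_{\mathcal N\setminus A}$ one site at a time. Their total variation distance is then at most $\sum_{w\in\mathcal N}I_t(u,w)$. It follows that
$$J(u,v)\le\kappa^2\sum_{w\in\mathcal N}I_t(u,w),$$
which gives both expectation bounds.

Let $A''=A\cup B(v,s)^c$. Both densities in (6) are averages of $p_{v|A''}$ over configurations outside $B(v,s)$. Changing those sites one at a time shows that the oscillation of $\log p_{v|A''}$ over them is at most $\delta_s(v)$. ∎

**Lemma 2 (Quadrature).** *In the analytic case, one can choose $q=O(k)$ so that $|\log\tilde{\mathcal Z}(W)-\log\mathcal Z(W)|\le e^{-k}$ for every window.*

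*Proof.* Fix all variables except $x_w$, and let $h$ be the product of the interactions containing $w$. Then $|h|\le\sqrt\kappa$ on the ellipse and $h\ge1/\sqrt\kappa$ on $[-1,1]$. By Bernstein's theorem (Trefethen, 2013, Theorem 8.2), some polynomial of degree $2q-1$ is uniformly within $2\sqrt\kappa\,\varrho^{1-2q}/(\varrho-1)$ of $h$ on $[-1,1]$.

The Gauss rule is a probability measure on $[-1,1]$ that integrates this polynomial exactly. (If $\phi_w$ has at most $q$ support points, we keep $\phi_w$.) Replacing $\phi_w$ by $\tilde\phi_w$ thus changes $\int h\,d\phi_w$ by a factor $1+O(\varrho^{-2q})$, uniformly in the other variables. The rest of the integrand is positive, so the same holds for the full integral. There are at most $N$ replacements, and it suffices to make $CN\varrho^{-2q}\le e^{-k}$. ∎

Call a site $u$ *bad* if it belongs to $\mathcal B$ for some window.

**Lemma 3 (Few large corrections).** *For each $v$, the ball $B(v,\ell)$ contains at most $\Gamma k$ bad sites with probability at least $1-e^{-k}$.*

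*Proof.* Fix a window. Let $\tilde p_w$ be the exact conditional density of $x_w$ given $x_{A(w)}$ in the discretized window. By the chain rule, for every $x\in\mathcal X^W$,
$$H(x)=\log\tilde{\mathcal Z}(W)+\sum_{w\in W}\eta_w(x),\qquad\eta_w=\log\tilde p_w-\log g_w.$$
By Lemma 2, discretization changes the logarithm of any conditional density in the window by at most $2e^{-k}$. Together with (6), this gives $|\eta_w|\le\delta_R(w)+4e^{-k}$.

Now change the single coordinate $x_u$. For $|w-u|\le R$, the change in $\eta_w$ is at most twice the preceding bound. For $|w-u|>R$, the function $g_w$ does not change, and $\log\tilde p_w$ changes by at most $J(u,w)+4e^{-k}$. Hence $H$ changes by at most
$$\Theta_u=2\sum_{|w-u|\le R}\delta_R(w)+\sum_{|w-u|>R}J(u,w)+8Ne^{-k}.$$
This bound does not depend on the window, and $|\Phi_u|\le e^{\Theta_u}-1$. A bad site therefore has $\Theta_u>1/(4N)$.

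Lemma 1 and the choice of $R$ give $\mathbb E\Theta_u\le CR^Dk^{-2D-1}$. Since $N=O(k^D)$, Markov's inequality yields, for $k\ge k_0$,
$$\mathbb P(u\text{ is bad})\le4N\,\mathbb E\Theta_u\le\frac1{e^2N}.$$

Although $\Theta_u$ is not local, the event that $u$ is bad depends only on the $\phi_w$ with $w\in B(u,2R)$. Divide $B(v,\ell)$ into $\Gamma$ classes according to the coordinates modulo $4R+1$. Within a class these events are independent. A union bound over subsets of size $k$ shows that a class contains $k$ bad sites with probability at most $N^k(e^2N)^{-k}=e^{-2k}$. Finally, $\Gamma e^{-2k}\le e^{-k}$. ∎

**Lemma 4 (Truncation).** *For every window, $\hat{\mathcal Z}(W)>0$ and $|\log\hat{\mathcal Z}(W)-\log\tilde{\mathcal Z}(W)|\le e^{-k}$.*

*Proof.* At every configuration of nodes, $\sum_{u\notin\mathcal B}|\Phi_u|\le1/2$. Thus $P=\prod_{u\notin\mathcal B}(1+\Phi_u)\ge1/2$. The terms of order greater than $k$ in the expansion of $P$ have total modulus at most
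$$\sum_{j>k}\frac{2^{-j}}{j!}\le\frac{e^{-k}}4.$$
The truncated expansion therefore lies pointwise between $(1-e^{-k}/2)P$ and $(1+e^{-k}/2)P$. Multiply by the positive function $\prod_{u\in\mathcal B}(1+\Phi_u)$, integrate against $\nu$, and compare (3) with (4). ∎

### A.2 Proof of Proposition 1

Each site belongs to at most $D$ walls. Every labeling in (5) therefore satisfies $\sum_jn_j\le DK$, so its profile is enumerated. The labeling has exactly one profile, and exactly one restriction to the wall chosen for that profile. Hence it is counted exactly once.

There are at most $(K+1)^{\lambda+2}$ profiles. The chosen wall has $n_j\le DK/\lambda$, so the outer layer enumerates at most $(Nq')^{DK/\lambda}$ labelings.

Fix the labels on $W_j$. Sites in different cells are at distance at least $2\rho+1$, so the remaining arguments of each $F_u$ lie in one cell. Their first coordinates differ by at most $2\rho$. In the order used by the inner layer, they therefore lie among
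$$b=(2\rho+1)(2\rho\lambda)^{D-1}$$
consecutive sites.

The state of the forward recursion consists of the last $b$ labels and the running profile. Initialize the profile from the wall, and the weight from the factors that have no remaining argument. At each site, extend every state by every label and multiply by the factors whose last argument has just been assigned. Then sum over the label that leaves the state, and discard states in which a count exceeds its target. At the end, add the weights of the states with the target profile.

This recursion costs $q'^{\,b+1}(K+1)^{\lambda+2}$ times a polynomial in $N$ and $K$. Since $D\ge2$, each of $\lambda$, $K/\lambda$ and $\lambda^{D-1}$ is $O(K^{1-1/D})$. Multiplying the three bounds proves the claim. ∎

### A.3 Proof of Theorem 1

**Accuracy.** By Lemma 1 and Markov's inequality,
$$\mathbb P\big(\delta_\ell(v)>e^{-k}\big)\le Ce^{k-\alpha\ell/2}\le e^{-k}.$$
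Exclude this event and the exceptional event of Lemma 3. Their union has probability at most $2e^{-k}\le\varepsilon$, and it does not depend on $A$ or $x$.

Outside this union, Algorithm 2 does not stop early. By (6), the replacement of $p$ by (2) contributes at most $e^{-k}$ to the logarithmic error. By Lemmas 2 and 4, each of the two windows contributes at most $2e^{-k}$. The total is at most $5e^{-k}\le\varepsilon$.

For deterministic potentials, an event of probability less than one does not occur. Positivity of the output follows from Lemma 4.

**Representation as a sparse sum.** Put $\rho=2R+R(R+1)^D$. Let $\mathrm{An}(u)$ consist of the sites of $W\cap B(u,2R)$ and all their ancestors under $\nu$. Then $u\in\mathrm{An}(u)\subset B(u,\rho)$. For $Q$ as in (4), set
$$U(Q)=\bigcup_{u\in Q\cup\mathcal B}\mathrm{An}(u).$$
This set contains the parents of each of its sites. Summing out the other sites in reverse order shows that the term of (4) indexed by $Q$ equals
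$$\sum_{x_{U(Q)}}\ \prod_{u\in U(Q)}g_u(x)\tilde\phi_u(\{x_u\})\prod_{u\in\mathcal B}(1+\Phi_u(x))\prod_{u\in Q}\Phi_u(x).\tag{7}$$

Let a label be either blank, or a node together with an optional mark, so that $q'=2q+1$. Given a labeling, let $Q$ be its set of marked sites. Define $F_u$ as the product of the following:

- the indicator that $u$ is non-blank if and only if $u\in U(Q)$;
- the indicator that $u\notin Q\cap\mathcal B$;
- the factor $g_u(x)\tilde\phi_u(\{x_u\})$, if $u$ is non-blank;
- the factor $1+\Phi_u(x)$ if $u\in\mathcal B$, and the factor $\Phi_u(x)$ if $u\in Q$.

Set $F_u=0$ if one of these factors needs the value at a blank site. Then $F_u$ depends only on the labels in $B(u,\rho)$.

The labelings that satisfy all the indicators correspond bijectively to the pairs $(Q,x_{U(Q)})$. For such a labeling no factor needs a blank value, and $\prod_uF_u$ is the summand in (7). If $|Q|\le k$ and $|\mathcal B|\le\Gamma k$, the labeling has at most
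$$K=(\Gamma+1)\,k\,(2\rho+1)^D$$
non-blank sites. Hence (4) is $e^{H(0)}$ times the sum (5).

**Cost.** The tables of $g_v$ and $\Phi_u$ cost $\mathrm{poly}(k)\,q^{O(R^D)}=\exp((\log k)^{O(1)})$ by direct summation. Both $\rho$ and $K/k$ are $(\log k)^{O(1)}$, while $q'$ and $N$ are at most polynomial in $k$. Proposition 1 gives the cost $\exp(k^{1-1/D}(\log k)^{O(1)})$. Here $1-1/D=d/(d+1)$ and $k=O(L)$. Only potentials within distance $\ell+r$ of $v$ are used. ∎

### A.4 Proof of Theorem 2

Apply Theorem 1 with accuracy $\varepsilon'$ to all pairs $(t,v)$ with $t\le T$ and $v\in\Lambda_t$. There are at most $nT^2$ pairs, so all the accuracy bounds hold with probability at least $1-\varepsilon$.

Order the sites by time and then lexicographically, and let $A_v$ be the set of predecessors of $v$. The chain rule gives
$$\prod_{e\subset\Lambda_t}\psi_e(x_e)=Z_t\prod_{v\in\Lambda_t}p_{v|A_v}(x).\tag{8}$$

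(a) Define
$$\hat Z_t=\prod_{e\subset\Lambda_t}\psi_e(0)\Big/\prod_{v\in\Lambda_t}\hat p_{v|A_v}(0).$$
By (8), its logarithmic error is at most $nt\varepsilon'\le\varepsilon$. When $t$ increases by one, the estimates at sites more than $\ell+r$ steps in the past are unchanged. Only $O(n\ell)$ calls to Algorithm 2 are needed, and the factor $\ell$ is absorbed in $\mathcal C(\varepsilon')$.

(b) Draw the sites in order. Draw $X_v$ from the density $\bar p_v$, with respect to $\phi_v$, obtained by normalizing $\hat p_{v|A_v}$ in $x_v$. Put
$$\tau=\prod_{e\subset\Lambda_t}\psi_e(X_e)\Big/\prod_{v\in\Lambda_t}\bar p_v(X).$$
All the $\bar p_v$ are positive, so the importance sampling identity gives proper weighting for every data set. On the event above, $|\log\bar p_v-\log p_{v|A_v}|\le2\varepsilon'$ for every configuration. Now (8) gives $|\log\tau-\log Z_t|\le2nt\varepsilon'\le\varepsilon$. ∎

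### A.5 Proof of Theorem 3

**Embedding a formula.** Take a formula with $M$ clauses of three literals each. Put $m=\lceil(3M)^{1/d}\rceil$ and $V=\{1,\dots,m\}^d$, and fix a Hamiltonian path in this grid. Consider two placements of the $3M$ variable occurrences along the path. In the first, occurrences of the same variable are consecutive. In the second, occurrences in the same clause are consecutive. Extend the map between the placements to a permutation of $V$.

Every permutation of $V$ can be realized by $(2d-1)m$ rounds of disjoint swaps of neighbours, and the rounds can be found in polynomial time. This follows from the routing bounds $\mathrm{rt}(P_m)\le m$ for a path and $\mathrm{rt}(G\times G')\le2\,\mathrm{rt}(G)+\mathrm{rt}(G')$ for a Cartesian product (Alon et al., 1994). Let $T=(2d-1)m+1$.

The state at $(t,i)$ consists of its own bit and one copied bit for each of the $2d$ spatial directions. On each nearest-neighbour edge $e$ of $\Lambda_T$, define a constraint $c_e(x_e)\in\{0,1\}$ as follows.

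- A spatial edge requires each endpoint to hold a correct copy of the other endpoint's own bit. At time 1 it also requires the own bits to agree, if the endpoints are consecutive occurrences of one variable.
- The edge from $(t-1,i)$ to $(t,i)$ requires the own bit at $(t,i)$ to equal the bit, own or copied, at $(t-1,i)$ that round $t-1$ brings to $i$. If $t=T$ and $i$ is the middle position of a clause, it also requires the three relevant bits held at $(T,i)$ to satisfy that clause.

All constraints can be satisfied together if and only if the formula is satisfiable. Their number $E$ and the number of sites $nT$ are both $O(m^{d+1})$.

**Weakening the interactions.** The coefficient of $z^E$ in
$$P(z)=\sum_x\prod_e\big(1+z\,c_e(x_e)\big)$$
is the number of configurations that satisfy every constraint. Fix a rational $\zeta\in(0,\min\{1,\beta\}]$ and put $z_j=j\zeta/E$. The coefficient equals
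$$\frac1{E!\,(\zeta/E)^E}\sum_{j=0}^E(-1)^{E-j}\binom EjP(z_j).\tag{9}$$
Each $P(z_j)$ is $S^{nT}Z_T$ for a model in the stated class with uniform $\phi_v$. It is at most $S^{nT}2^E$.

Since $E!\ge(E/e)^E$, knowing every $P(z_j)$ within a factor $e^{\pm\varepsilon}$ determines (9) up to an error of $2\varepsilon S^{nT}(4e/\zeta)^E$. This is below $1/2$ for some $L=\Theta(m^{d+1})$. An algorithm for the first task would thus decide satisfiability in time
$$\mathrm{poly}(M)\exp(o(m^d))=2^{o(M)},$$
contradicting ETH.

**Filtering probabilities.** Identity (8) holds for any order of the sites. Use it at $x=0$, with later times first. For a site $v$ at time $s$, the number $p_{v|A_v}(0)/S$ is a time-$s$ filtering probability in another model of the class. To obtain that model, absorb the interactions with the fixed layer $s+1$, if there is one, into the observation potentials at time $s$. Then give the fixed sites at time $s$ the point mass at $0$ as their potential.

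Each of these probabilities is at least $1/(\kappa S)$. Computing all $nT$ of them within $\varepsilon/(2\kappa SnT)$ therefore gives $Z_T$ within a factor $e^{\pm\varepsilon}$. The required logarithmic accuracy is still $O(m^{d+1})$, so the second task leads to the same contradiction. ∎

### A.6 Proof of Proposition 2

Couple two conditional laws whose conditioning values differ only at $u$. Repeatedly choose an unrevealed site $w$ that interacts with a site of disagreement, and reveal it under a maximal coupling. Its two conditional laws are mixtures of full conditional laws, so it disagrees with conditional probability at most $\theta_w$. When no such site remains, the two laws of the unrevealed sites coincide, and we couple them identically.

A disagreement at $v$ requires a self-avoiding path of $j\ge|u-v|/r$ revealed sites, all disagreeing, that leads from a site interacting with $u$ to $v$. A given path has probability at most $\prod_w\theta_w$, whatever the conditioning. There are at most $\Delta^j$ such paths. With $\bar\theta=\sup_w\mathbb E\theta_w$, independence of the $\phi_w$ gives
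$$\mathbb E\,I_t(u,v)\le\sum_{j\ge|u-v|/r}(\Delta\bar\theta)^j,$$
which decays exponentially in $|u-v|$. ∎
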